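# How Far Can Inverse-Probability Correction for Publication Bias Be Improved?

Claude

*Autonomous unpublished manuscript*

**Summary.** Mathur and VanderWeele (2020) correct a meta-analysis for publication bias by upweighting each nonaffirmative study by a selection ratio $\eta$. We determine how much more accurate any estimator of the mean effect can be when $\eta$ is known and large. We assume $k$ independent published studies with normal errors and known standard errors bounded away from $0$ and $\infty$. True effects are mean-independent of the standard errors and have bounded conditional $p$th moments, but are otherwise arbitrary.

Suppose that $p>2$, $\eta\to\infty$, and $\log\eta=O(\sqrt{\log k})$. Under one-tailed selection, the limiting variance of the weighted estimator comes from the studies with $z$-scores below the critical value $c$. We show that the local minimax risk, including its constant, is given by the same variance formula, with optimal study weights, but counting only the studies below

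$$c-\frac{\log\eta}{\pi\sqrt{\log k}}.$$

An explicit estimator attains this bound, and it does so by discarding the studies that narrowly miss significance. We also find the exact constant under two-tailed selection. Finally, under one-tailed selection with $p\ge2$, we find the minimax rate uniformly over all $\eta\in[1,\infty]$.

**Contents**

1. Theoretical results
   - 1.1. Setting and relation to earlier work
   - 1.2. An estimator that discards nearly significant studies
   - 1.3. The exact limit on improvement
   - 1.4. Minimax rates for all selection ratios under one-tailed selection
2. Computing the estimator

## 1. Theoretical results

### 1.1. Setting and relation to earlier work

Mathur and VanderWeele (2020, Supplement, Theorem 1.1) prove that their estimator $\widehat\mu_\eta$ is consistent. Their Supplement also tries to gain efficiency through a weighted parametric score, and reports poor performance at large $\eta$. This leaves open how much efficiency there is to gain. We answer the question in three steps. We construct an improved estimator (Theorem 1.1), prove a matching lower bound (Theorem 1.2), and then treat arbitrarily severe selection up to constant factors (Theorem 1.3).

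The step-function selection model is that of Hedges (1992). For fixed $\eta$, estimation is a biased-sampling problem of the kind studied by Gill et al. (1988). The closest recent work uses the smoothness that normal errors impose on the density of $z$-scores. Tai and Aragam (2023) learn finite normal mixtures from censored data. Chen et al. (2025) construct confidence intervals by extrapolating from significant $z$-scores, and Faridani (2024) combines deconvolution with an estimated, fixed selection ratio. Related minimax problems arise for unknown missingness mechanisms (Ma et al., 2024) and for treatment effects without overlap (*Extrapolation beyond overlap*, 2026). To our knowledge, none of this work determines how the risk for the mean effect depends jointly on $k$ and $\eta$.

**Notation and assumptions.** An underlying study has a standard error and a true effect $(\sigma,\theta)\sim P$. Its estimate is $Y=\theta+\sigma\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(\sigma,\theta)$, and its $z$-score is $Z=Y/\sigma$. Fix a critical value $c>0$, such as $1.96$. For $c'\le c$, let

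$$N(c')=\begin{cases}(-\infty,c'] & \text{under one-tailed selection,}\\ [-c',c'] & \text{under two-tailed selection, where } c'\ge0.\end{cases}$$

Write $N=N(c)$ and $A=\mathbb R\setminus N$. The relative probability of publication is $s(z)=\mathbb 1_A(z)+\eta^{-1}\mathbb 1_N(z)$. We observe $k$ independent pairs $(\sigma_i,Y_i)$ from the underlying law reweighted by $s(Z)/a$, where $a=E_P[s(Z)]$. We use $E_P$ for expectations in the underlying population and $\mathbb E$ for expectations over published studies.

Fix $p\ge2$, $B>0$, and $0<\sigma_-\le\sigma_+<\infty$. The class $\mathcal P$ consists of all $P$ such that

$$E_P[\theta\mid\sigma]=\mu\quad\text{for a constant }\mu=\mu(P),\tag{A1}$$
$$\sigma_-\le\sigma\le\sigma_+,\tag{A2}$$
$$\operatorname{ess\,sup}E_P\big[|\theta|^p\mid\sigma\big]<B^p.\tag{A3}$$

Assumption (A1) is Mathur and VanderWeele's mean-independence condition. Assumptions (A2) and (A3) restrict scales but not shapes. Any further selection that depends only on $\sigma$ is absorbed into the unknown distribution of $\sigma$.

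The symbols $C$ and $\kappa$ denote positive constants that may change between lines and never depend on $k$ or $\eta$. The *spectrum* of a function is the support of its Fourier transform.

The conditional density $f_\sigma$ of $Z$ is a mixture of unit-variance normal densities. Hence, uniformly over $\mathcal P$,

$$(1+|z|)^pf_\sigma(z)\le C,\qquad \int(1+|z|)^pf_\sigma(z)\,dz\le C.\tag{1.1}$$

Also $f_\sigma\le1$, and by Markov's inequality $f_\sigma$ is uniformly bounded below on each compact set. In particular, $a\ge P(Z\in A)\ge\kappa$.

Let $w=w(\sigma)$ be a fixed study weight, bounded away from $0$ and $\infty$, such as $(\sigma^2+\tau_0^2)^{-1}$. For a real function $b$, define

$$\widetilde\mu_b=\frac{\sum_{i=1}^kW_iY_i}{\sum_{i=1}^kW_i},\qquad W_i=w(\sigma_i)\frac{b(Z_i)}{s(Z_i)}.\tag{1.2}$$

We clip this estimate to $[-B,B]$, and set it to $0$ if the denominator vanishes. Apart from clipping, $b\equiv1$ gives $\widehat\mu_\eta$ or its two-tailed version, and we write $\widehat\mu_\eta$ for the clipped estimator in either case.

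Our limiting variances are

$$V_P(c';w)=P(Z\in A)\,\frac{E_P[w^2m_{c'}]}{(E_Pw)^2},\qquad V_P(c')=\frac{P(Z\in A)}{E_P[1/m_{c'}]},$$

where

$$m_{c'}(\sigma)=E_P\big[(Y-\mu)^2\,\mathbb 1\{Z\in N(c')\}\mid\sigma\big].$$

When $N(c')$ has positive length, $m_{c'}$ is bounded away from $0$ and $\infty$. In that case $V_P(c')$ is the minimum of $V_P(c';w)$, attained at $w=1/m_{c'}$. Under two-tailed selection we put $V_P(0)=0$.

Finally, define

$$\ell(c')=\begin{cases}\displaystyle\int_{c'}^c\sqrt{\frac{t-c'}{c-t}}\,dt=\frac\pi2(c-c')&\text{(one-tailed)},\\[3mm] \displaystyle\int_{c'}^c\sqrt{\frac{t^2-c'^2}{c^2-t^2}}\,dt&\text{(two-tailed)}.\end{cases}$$

Both functions are continuous and strictly decreasing, and the second has $\ell(0)=c$. For $\lambda\ge0$, the *effective threshold* $c_\lambda$ is the solution of

$$2\ell(c_\lambda)=\lambda,$$

with $c_\lambda=0$ under two-tailed selection if $\lambda\ge2c$. Under one-tailed selection, $c_\lambda=c-\lambda/\pi$.

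### 1.2. An estimator that discards nearly significant studies

The density $f_\sigma$ has negligible Fourier content above frequency about $\sqrt{\log k}$. We can therefore use any $b$ in (1.2) for which $b-1$ has only higher frequencies and is not too large. We choose $b$ to vanish on a band of heavily weighted studies next to the threshold. Lemmas 1.1 and 1.2 construct $b$, Lemma 1.3 bounds the risk, and Theorem 1.1 gives the limiting variance.

The construction adapts the Carleman–Goluzin–Krylov method of analytic continuation (see Aizenberg, 1993). Potentials like the one below are classical in band-limited approximation; compare Eremenko and Yuditskii (2007).

Fix $c'<c$, with $c'>0$ in the two-tailed case, and let $\Gamma=N\setminus N(c')$. Using principal square roots on the closed upper half-plane, define

$$g(z)=\frac{\sqrt{z-c'}}{\sqrt{z-c}}\quad\text{(one-tailed)},\qquad g(z)=\frac{\sqrt{z-c'}\,\sqrt{z+c'}}{\sqrt{z-c}\,\sqrt{z+c}}\quad\text{(two-tailed)}.$$

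Let $\Psi(z)=\int_{c'}^zg$ and $v=\operatorname{Im}\Psi$, and extend $v$ to $\mathbb C$ by $v(\bar z)=v(z)$. Write $\ell=\ell(c')$.

**Lemma 1.1** (Properties of the potential)**.** *With constants that may depend on $c'$:*

*(a) $v=0$ on $N(c')$, $-\ell\le v<0$ on $\Gamma$, and $v=-\ell$ on $A$.*

*(b) $v(x+iy)-|y|$ is bounded, and $|v(z)-v(z')|\le C|z-z'|^{1/2}$ when $|z-z'|\le1$.*

*(c) $v$ is subharmonic. If $K$ is a compact subset of the interior of $N(c')$, then $v(x+iy)\ge\kappa_K|y|$ for $x\in K$ and $|y|\le1$.*

*Proof.* On the real line, $g$ is positive in the interiors of $N(c')$ and $A$. It equals $-i|g|$ on $(c',c)$ and, in the two-tailed case, $i|g|$ on $(-c,-c')$. Integration gives (a).

At infinity, $\Psi(z)=z+\alpha\log z+O(1)$ for a real constant $\alpha$. Moreover, $g$ is bounded apart from inverse-square-root singularities. These facts give (b).

The arguments of the square roots show that $\partial_yv=\operatorname{Re}g>0$ in the open upper half-plane. The function $v$ is harmonic off the real line, and its distributional Laplacian is the nonnegative measure $2\operatorname{Re}g(x)\,dx$ on that line. Lastly, $\operatorname{Re}g$ is continuous and positive on $K\times[0,1]$. This proves (c). □

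For $T\ge1$, let $Q=e^{iT\Psi}$, so that $|Q|=e^{-Tv}$. Call $T$ *admissible* if $Q$ is real on $\Gamma$. Under one-tailed selection every $T$ is admissible. Under two-tailed selection the condition is $T\int_{-c'}^{c'}g\in\pi\mathbb Z$. For admissible $T$, define

$$b(z)=\begin{cases}0,&z\in\overline\Gamma,\\[1mm] \displaystyle1+\frac{\operatorname{Im}Q(z)}\pi\int_\Gamma\frac{dx}{Q(x)(z-x)},&z\in\mathbb R\setminus\overline\Gamma,\end{cases}\qquad \rho^2=\int_\Gamma e^{2Tv(x)}\,dx.\tag{1.3}$$

For $c'=c$ we set $b\equiv1$ and $\rho=0$.

**Lemma 1.2** (Calibration)**.** *The Fourier transform of $b-1$ vanishes almost everywhere on $[-T,T]$, and*

$$\int_{N(c')}(b-1)^2+e^{-2T\ell}\int_A(b-1)^2\le\rho^2.\tag{1.4}$$

*For $1<r<\infty$, we have $\|b-1\|_r\le C_r|\Gamma|^{1/r}e^{T\ell}$. Under one-tailed selection, $\rho^2\le C\{(c-c')/T^2\}^{1/3}$. These constants do not depend on $c'$ or $T$.*

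*Proof.* Let $\mathcal Hu(z)=\pi^{-1}\,\mathrm{p.v.}\!\int u(x)(z-x)^{-1}dx$ be the Hilbert transform, which is an antisymmetric isometry of $L^2$. The function $\chi=\mathbb 1_\Gamma/Q$ is real, with $|\chi|\le1$ and $\|\chi\|_2=\rho$. Almost everywhere,

$$b-1=-\mathbb 1_\Gamma+(\operatorname{Im}Q)\,\mathcal H\chi.$$

Let $F\in L^2$ be real with spectrum in $[-T,T]$. Then $Fe^{iTz}$ belongs to the Hardy space $H^2$ of the upper half-plane. By Lemma 1.1(b), $Qe^{-iTz}$ is bounded there, so $FQ\in H^2$. Consequently $\operatorname{Re}(FQ)=-\mathcal H\operatorname{Im}(FQ)$, and

$$\int_\Gamma F=\int\chi\operatorname{Re}(FQ)=\int(\mathcal H\chi)\,F\operatorname{Im}Q.$$

Thus $\int(b-1)F=0$, which proves the first claim.

We have $|Q|=1$ on $N(c')$ and $|Q|=e^{T\ell}$ on $A$. The isometry therefore gives (1.4), and M. Riesz's theorem that $\mathcal H$ is bounded on $L^r$ gives the $L^r$ bound. Under one-tailed selection, $v(x)\le-\frac23(x-c')^{3/2}(c-c')^{-1/2}$ on $\Gamma$. Integrating $e^{2Tv}$ gives the bound on $\rho^2$. □

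To analyze (1.2), put $U_j=aW(Y-\mu)^j/E_Pw$ for $j=0,1$. Let $\bar U_j$ be the corresponding sample means, and let $\beta=|\mathbb EU_0-1|+|\mathbb EU_1|$.

**Lemma 1.3** (Risk bounds)**.** *For $0<\epsilon<1$ and any $b$ for which the $U_j$ are square integrable,*

$$|\widetilde\mu_b-\mu|\le\frac{|\bar U_1|}{1-\epsilon}+2B\,\mathbb 1\{|\bar U_0-1|>\epsilon\},\tag{1.5}$$

$$\mathbb E(\widetilde\mu_b-\mu)^2\le C\beta^2+\frac Ck\,E_P\!\left[\frac{b(Z)^2(1+Z^2)}{s(Z)}\right].\tag{1.6}$$

*If $b$ is given by (1.3) with $T\ge\sqrt{\log k}+1$, then*

$$\beta^2\le C\big(|\Gamma|+e^{2T\ell}\rho^2\big)\frac{Te^{-2T}}k.\tag{1.7}$$

*The constants are uniform in $P\in\mathcal P$, $c'$, and $T$.*

*Proof.* Before clipping, the error is $\bar U_1/\bar U_0$. Clipping cannot increase the error and bounds it by $2B$, so (1.5) holds. Taking $\epsilon=1/2$ bounds the risk by $C\{\mathbb E\bar U_1^2+\mathbb E(\bar U_0-1)^2\}$. Then (1.6) follows from

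$$\mathbb EU_j=\frac{E_P[wb(Y-\mu)^j]}{E_Pw},\qquad \mathbb EU_j^2=\frac{a\,E_P[w^2b^2(Y-\mu)^{2j}/s]}{(E_Pw)^2}.$$

By (A1), the two terms in $\beta$ are absolute values of weighted averages of $\int(b-1)(\sigma z-\mu)^jf_\sigma\,dz$. The Fourier transform of $(\sigma z-\mu)^jf_\sigma$ is bounded by $C(1+|\omega|)e^{-\omega^2/2}$. Lemma 1.2 and Plancherel's theorem therefore give

$$\beta^2\le C\|b-1\|_2^2\,Te^{-T^2}.$$

Now apply (1.4) and $T^2\ge\log k+2T-1$. □

**Theorem 1.1** (Limiting variance)**.** *Let $p>2$, $\eta\to\infty$, and $\log\eta/\sqrt{\log k}\to\lambda\in[0,\infty)$. Define $b$ by any of the following choices:*

*(i) $c'=c$, which gives $\widehat\mu_\eta$;*

*(ii) a fixed $c'\in(c_\lambda,c)$, with $T$ the least admissible number that is at least $\sqrt{\log k}+1$;*

*(iii) under one-tailed selection, $T=\sqrt{\log k}+1$ and $c'=c-\log\eta/(\pi T)$.*

*Let $c_*=\lim c'$, so that $c_*=c_\lambda$ in case (iii). Then, uniformly over $P\in\mathcal P$,*

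$$\frac k\eta\,\mathbb E(\widetilde\mu_b-\mu)^2\le V_P(c_*;w)+o(1).$$

*For each $P\in\mathcal P$, moreover,*

$$\sqrt{\frac k\eta}\,(\widetilde\mu_b-\mu)\xrightarrow{d}N\big(0,V_P(c_*;w)\big),\qquad \frac k\eta\,\frac{\sum W_i^2(Y_i-\widetilde\mu_b)^2}{(\sum W_i)^2}\xrightarrow{p}V_P(c_*;w).$$

*Proof.* In each case $|\Gamma|$ is bounded, $\rho\to0$, and eventually $e^{2T\ell}\le\eta$. For (ii), this follows from dominated convergence, $T=\sqrt{\log k}+O(1)$, and $2\ell<\lambda$. For (iii), it follows from Lemma 1.2 and $e^{2T\ell}=\eta$. Hence $\beta^2=o(\eta/k)$ by (1.7), while $\beta=0$ in case (i).

By (1.1) and (1.4),

$$\begin{aligned}\frac1\eta E_P\!\left[\frac{b^2(Y-\mu)^2}{s}\,\Big|\,\sigma\right]&=\int_{N(c')}b^2(\sigma z-\mu)^2f_\sigma+\frac1\eta\int_Ab^2(\sigma z-\mu)^2f_\sigma\\&=m_{c'}(\sigma)+O(\rho+\eta^{-1}).\end{aligned}$$

Since $a\to P(Z\in A)$ and $m_{c'}\to m_{c_*}$ uniformly, we obtain $\mathbb EU_1^2/\eta=V_P(c_*;w)+o(1)$. The same calculation gives $\mathbb EU_0^2=O(\eta)$.

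Because $\eta=k^{o(1)}$, the $L^r$ bounds of Lemma 1.2 and (1.1) give $\mathbb EU_0^4+\mathbb E|U_1|^p\le k^{o(1)}$. By the fourth-moment Markov inequality, the event in (1.5) has probability at most $k^{-2+o(1)}$ for fixed $\epsilon$. Letting $k\to\infty$ and then $\epsilon\downarrow0$ proves the risk bound.

The $p$th-moment bound gives Lyapunov's condition for $U_1$, and a weak law of large numbers for $U_1^2/\eta$. Also $\bar U_0\to1$ in probability, and clipping is asymptotically inactive because $|\mu|<B$. This proves the normal limit, and the variance limit with $\mu$ in place of $\widetilde\mu_b$. Substituting $\widetilde\mu_b$ changes the sample root mean square of $U_1/\sqrt\eta$ by at most $|\widetilde\mu_b-\mu|\,O_p(1)$, which tends to zero in probability. □

When $\lambda>0$, the new estimator thus has strictly smaller limiting variance than $\widehat\mu_\eta$ with the same study weights, at every $P\in\mathcal P$. The usual sandwich standard error remains asymptotically valid.

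### 1.3. The exact limit on improvement

We next show that no estimator can move the threshold beyond $c_\lambda$. Lemma 1.4 shows that any smooth bump in the density inside $N(c')$ can be approximated by perturbing the effect distribution, while changing the density on $A$ only exponentially little. Theorem 1.2 uses these perturbations to form a least favorable family.

We use the following form of Hörmander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-\varphi}<\infty$, then $\bar\partial u=\gamma$ has a solution satisfying

$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-\varphi}.$$

**Lemma 1.4** (Perturbations hidden from the favored studies)**.** *Fix $c'$ as in Lemma 1.1. Let $h$ be real and smooth, with compact support in the interior of $N(c')$. For all large $T$, there is a real function $F_T$ with spectrum in $[-T-1,T+1]$ such that, for every integer $q\ge0$,*

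$$|F_T(x)-h(x)|\le C_q\,T^{-1}(1+|x|)^{-q}e^{Tv(x)},\qquad x\in\mathbb R.\tag{1.8}$$

*For each $0<\tau\le1$, $F_T$ is the convolution of the $N(0,\tau^2)$ density with a real function $\nu$ satisfying*

$$|\nu(x)|\le C_q\,T^{q+1}e^{\tau^2(T+1)^2/2}(1+|x|)^{-q}.\tag{1.9}$$

*The constants do not depend on $T$ or $\tau$.*

*Proof.* Choose a real Schwartz function $\psi$ that has spectrum in $[-1,1]$ and is positive on the support of $h$. A sufficiently wide dilation of any real band-limited Schwartz function that is positive at zero will do. Let $h_0=h/\psi$, extended by zero. Take $\xi\in C_c^\infty(-1,1)$ equal to $1$ near zero, and set

$$\widetilde h(x+iy)=\xi(y)\sum_{j=0}^3h_0^{(j)}(x)\frac{(iy)^j}{j!}.$$

Then $\bar\partial\widetilde h=O(|y|^3)$, with support in $\operatorname{supp}h\times[-1,1]$. Lemma 1.1(c) gives $\int|\bar\partial\widetilde h|^2e^{-2Tv}\le CT^{-7}$. Hörmander's theorem, with $\varphi=2Tv$, provides $u$ such that $\widetilde h-u$ is entire and

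$$\int|u|^2e^{-2Tv}(1+|z|^2)^{-2}\le CT^{-7}.$$

In particular, $u$ is smooth. If $\mathcal D$ is the disc of radius $r_0$ about $z$, averaging the Cauchy–Pompeiu formula over radii gives

$$|u(z)|\le C\Big(r_0^{-1}\|u\|_{L^2(\mathcal D)}+r_0\sup_{\mathcal D}|\bar\partial\widetilde h|\Big).$$

First take $z=x$ real and $r_0=T^{-2}$. By Lemma 1.1(b), $Tv$ varies by at most a constant on $\mathcal D$, so the first term is at most $CT^{-3/2}(1+x^2)e^{Tv(x)}$. The second is $O(T^{-8})$. It vanishes unless $x$ is within $T^{-2}$ of $\operatorname{supp}h$, where $v(x)=0$ for large $T$. Therefore

$$|u(x)|\le CT^{-1}(1+x^2)e^{Tv(x)}.$$

Next take $r_0=1$. Lemma 1.1(b) gives $|(\widetilde h-u)(z)|\le C_T(1+|z|^2)e^{T|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, the restriction of $\widetilde h-u$ to $\mathbb R$ has spectrum in $[-T,T]$, and so does its real part. The function

$$F_T=\psi\operatorname{Re}(\widetilde h-u)=h-\psi\operatorname{Re}u$$

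thus has the required spectrum and satisfies (1.8).

Since $v\le0$ on $\mathbb R$, (1.8) bounds every derivative of the Fourier transform $\widehat F_T$ uniformly in $T$. Define $\widehat\nu(\omega)=e^{\tau^2\omega^2/2}\widehat F_T(\omega)$. This function is smooth and supported in $[-T-1,T+1]$, and its $j$th derivative is bounded by $C_jT^je^{\tau^2(T+1)^2/2}$. Fourier inversion and integration by parts give (1.9). □

For $P_0\in\mathcal P$, define the local minimax risk

$$R_{k,\eta}(P_0,r)=\inf_{\widehat\mu}\ \sup_{P\in\mathcal P:\ \mathrm{TV}(P,P_0)\le r}\mathbb E\big(\widehat\mu-\mu(P)\big)^2.$$

Here TV is total variation distance, and the infimum is over all estimators, including those that use $\eta$ and $P_0$.

**Theorem 1.2** (Exact local minimax risk)**.** *Let $p>2$, $\eta\to\infty$, and $\log\eta/\sqrt{\log k}\to\lambda\in[0,\infty)$. Under either form of selection, for every $P_0\in\mathcal P$,*

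$$\lim_{r\downarrow0}\liminf_{k\to\infty}\frac k\eta R_{k,\eta}(P_0,r)=\lim_{r\downarrow0}\limsup_{k\to\infty}\frac k\eta R_{k,\eta}(P_0,r)=V_{P_0}(c_\lambda).$$

*Proof.* For the upper bound, apply Theorem 1.1(ii) with $w=1/m_{c'}$ computed under $P_0$. Because $p>2$, the variable $Y^2$ is uniformly integrable over $\mathcal P$, so $P\mapsto V_P(c';w)$ is continuous in total variation. Letting $r\downarrow0$ gives the bound $V_{P_0}(c')$. This decreases to $V_{P_0}(c_\lambda)$ as $c'\downarrow c_\lambda$. If $\lambda=0$, use case (i) instead.

For the lower bound, we may assume $V_{P_0}(c_\lambda)>0$. Fix $r>0$ and $c'<c_\lambda$, with $c'>0$ in the two-tailed case. Then $2\ell>\lambda$. Write $\mu=\mu(P_0)$, and let $H$ be the distribution of $\sigma$ under $P_0$.

*Step 1: a nearby population with polynomial tails.* Fix an integer $q>p+1$. Mix each conditional effect distribution of $P_0$ with weight $\alpha$ on the density proportional to $(1+|\theta-\mu|)^{-q}$. Call the resulting conditional laws $G_\sigma$ and the population $P_1$. For small $\alpha>0$, we have $P_1\in\mathcal P$ and $\mathrm{TV}(P_1,P_0)\le r/2$. Until the last step, $f_\sigma$, $m_{c'}$, and $a$ refer to $P_1$. In particular,

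$$f_\sigma(z)\ge\kappa(1+|z|)^{-q}.\tag{1.10}$$

*Step 2: the directions of perturbation.* For nonzero $h$ as in Lemma 1.4, put

$$J_\sigma(h)=\frac{\int h^2/f_\sigma}{\{\int(\sigma z-\mu)h(z)\,dz\}^2}.$$

By Cauchy–Schwarz, $J_\sigma(h)\ge1/m_{c'}(\sigma)$. Smooth truncations of $(\sigma z-\mu)f_\sigma$ approach equality. By uniform approximation on compact sets, one countable family $h_1,h_2,\dots$ gives this infimum for every $\sigma$. Choose $h_1$ with $\int h_1=0$ and $\int zh_1=1$, so that $J_\sigma(h_1)\le C$.

Given $\epsilon>0$, dominated convergence provides $n$ such that

$$E_H\Big[\min_{j\le n}J_\sigma(h_j)\Big]\le E_H[1/m_{c'}]+\epsilon.$$

Let $h_\sigma$ be the first minimizer among these $n$ functions. Since $f_\sigma\le1$ and $J_\sigma(h_\sigma)\le C$, the quantity $|\int(\sigma z-\mu)h_\sigma|$ is bounded away from zero.

*Step 3: a family inside $\mathcal P$.* Choose $0<\zeta<1$ with $2\zeta\ell>\lambda$, and let $T=\zeta\sqrt{\log k}$. Then $\eta e^{-2T\ell}\to0$. Apply Lemma 1.4 to $h_\sigma$ with $\tau=1$, obtaining $F_\sigma$ and $\nu_\sigma$. Only $n$ functions are involved, so all bounds are uniform in $\sigma$. Set

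$$L_\sigma=\int(\sigma z-\mu)F_\sigma,\qquad K_\sigma=\int F_\sigma,\qquad \gamma_\sigma(t)=\frac t{L_\sigma-tK_\sigma}.$$

For large $k$, $K_\sigma$ is bounded and $|L_\sigma|$ is bounded away from zero. Fix $M>0$. For $|t|\le M\sqrt{\eta/k}$, let $P^t$ be the normalization of

$$H(d\sigma)\big\{G_\sigma(d\theta)+\gamma_\sigma(t)\,\sigma^{-1}\nu_\sigma(\theta/\sigma)\,d\theta\big\}.$$

By (1.9), the density of the added term relative to $G_\sigma$ is bounded in absolute value by

$$C\sqrt{\eta/k}\;T^{q+1}e^{(T+1)^2/2}=k^{-(1-\zeta^2)/2+o(1)}\longrightarrow0.$$

For large $k$, therefore, $P^t$ is a probability law that satisfies (A2) and (A3) and lies within $r$ of $P_0$. Normal convolution preserves integrals and first moments, so

$$E_{P^t}[\theta\mid\sigma]-\mu=\frac{\gamma_\sigma(t)L_\sigma}{1+\gamma_\sigma(t)K_\sigma}=t.$$

Hence (A1) holds, with $\mu(P^t)=\mu+t$.

*Step 4: the information bound.* With respect to $H(d\sigma)\,dz$, the published density is proportional to $s(z)\{f_\sigma+\gamma_\sigma(t)F_\sigma\}$. Its Fisher information $I(t)$ is the variance of $\gamma_\sigma'F_\sigma/(f_\sigma+\gamma_\sigma F_\sigma)$. Uniformly, $\gamma_\sigma'=(1+o(1))/L_\sigma$ and $f_\sigma+\gamma_\sigma F_\sigma=(1+o(1))f_\sigma$. Bounding the variance by the second moment gives

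$$\eta I(t)\le\frac{1+o(1)}a\,E_H\!\left[\frac1{L_\sigma^2}\left\{\int_N\frac{F_\sigma^2}{f_\sigma}+\eta\int_A\frac{F_\sigma^2}{f_\sigma}\right\}\right].$$

By (1.8) and (1.10), the first term in braces tends to $\int h_\sigma^2/f_\sigma$. The second is $O(\eta e^{-2T\ell})$, which tends to zero. Thus

$$\sup_t\,\eta I(t)\le\frac{E_H[1/m_{c'}]+\epsilon}{P_1(Z\in A)}+o(1).$$

The van Trees inequality (Gill & Levit, 1995), with the squared-cosine prior on $[-t_0,t_0]$, bounds the maximum squared-error risk for $t$ below by $\{k\sup_tI(t)+\pi^2/t_0^2\}^{-1}$. With $t_0=M\sqrt{\eta/k}$, it gives

$$\liminf_{k\to\infty}\frac k\eta R_{k,\eta}(P_0,r)\ge\left\{\frac{E_H[1/m_{c'}]+\epsilon}{P_1(Z\in A)}+\frac{\pi^2}{M^2}\right\}^{-1}.$$

Letting $M\to\infty$ and $\epsilon\downarrow0$ gives $V_{P_1}(c')$. Letting $\alpha\downarrow0$ gives $V_{P_0}(c')$, since $m_{c'}$ converges uniformly and is bounded below. Finally, let $c'\uparrow c_\lambda$. □

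**Corollary 1.1** (Efficiency of inverse-probability weighting)**.** *Under the conditions of Theorem 1.2, the efficiency of $\widehat\mu_\eta$ with its best study weights, relative to the local minimax bound, is*

$$V_{P_0}(c_\lambda)\big/V_{P_0}(c).$$

*This equals $1$ if and only if $\lambda=0$. Under one-tailed selection it is positive for every finite $\lambda$. Under two-tailed selection it is zero if and only if $\lambda\ge2c$.*

*Proof.* Combine Theorems 1.1(i) and 1.2. Since $f_\sigma>0$, the function $V_{P_0}(c')$ is strictly increasing in $c'$. It vanishes only when $N(c')$ has length zero. □

To illustrate, consider one-tailed selection at $c=1.96$, with $\sigma=1$ and a common true effect $\mu$. Then $m_{c'}=\Phi(x)-x\phi(x)$, where $x=c'-\mu$ and $\Phi,\phi$ are the standard normal distribution and density functions. The limiting efficiencies are:

| Threshold shift $\lambda/\pi$ | $\mu=0$ | $\mu=2.8$ (80% power) |
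|---|---|---|
| 0.5 | 0.85 | 0.71 |
| 1 | 0.69 | 0.39 |

For a sense of scale, $\log\eta/(\pi\sqrt{\log k})\approx0.5$ when $\eta=50$ and $k=500$. The table reports limits, not finite-sample efficiencies.

The two-tailed critical value $2c$ agrees with a classical fact. The smallest fraction of energy that a function with spectrum in $[-T,T]$ can have outside $[-c,c]$ is $e^{-2cT+o(T)}$ (Fuchs, 1964).

### 1.4. Minimax rates for all selection ratios under one-tailed selection

We now remove the growth condition on $\eta$ and allow $p=2$. Let

$$R_{k,\eta}=\inf_{\widehat\mu}\sup_{P\in\mathcal P}\mathbb E\big(\widehat\mu-\mu(P)\big)^2.$$

The case $\eta=\infty$ means that only affirmative studies are published. There we interpret $b/s$ and $b^2/s$ as zero wherever $b=0$.

**Theorem 1.3** (Minimax rate)**.** *Assume one-tailed selection and $p\ge2$. For all $k\ge k_0$ and all $\eta\in[1,\infty]$,*

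$$R_{k,\eta}\asymp\min\left\{\frac\eta k(1+\Delta)^{2-p},\ (\log k)^{1-p}\right\},\qquad \Delta=\frac{\log\min(\eta,k)}{\sqrt{\log k}}.$$

*Here $k_0$ and the implied constants depend only on $c,p,B,\sigma_-,\sigma_+$.*

*Proof.* We start with the upper bound for $\eta\le k$. Take $w=1$, $T=\sqrt{\log k}+1$, and $c'=c-\log\eta/(2\pi T)$. Then $c-c'\asymp\Delta$, $e^{2T\ell}=\sqrt\eta$, and $\rho\le C$ by Lemma 1.2. Equation (1.7) gives $\beta^2\le C\sqrt\eta/k$. On $N(c')$ we have $1+|z|\ge\kappa(1+\Delta)$, so (1.1) and (1.4) give

$$\int_Ab^2(1+z^2)f_\sigma\le C\sqrt\eta,\qquad \int_{N(c')}b^2(1+z^2)f_\sigma\le C(1+\Delta)^{2-p}.$$

Since $(1+\Delta)^{p-2}\le C\sqrt\eta$, equation (1.6) bounds the risk by $C(\eta/k)(1+\Delta)^{2-p}$.

For arbitrary $\eta$, construct $b$ as above for the ratio $k$, and then set it to zero throughout $N$. The variance term in (1.6) is $O(k^{-1/2})$, as was $\beta^2$ before this change. The change increases $\beta$ by at most a constant times an average over $\sigma$ of

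$$\begin{aligned}\int_{N(c')}|b|(1+|z|)f_\sigma&\le\int_{N(c')}(1+|z|)f_\sigma+\rho\left\{\int_{N(c')}(1+|z|)^2f_\sigma^2\right\}^{1/2}\\&\le C(\log k)^{(1-p)/2}.\end{aligned}$$

The last step uses (1.1) and $c-c'\asymp\sqrt{\log k}$. The risk is therefore at most $C(\log k)^{1-p}$. For $\eta>k$ this is already of the order of the stated minimum, so the upper bound is complete.

For the lower bound, take $\sigma\equiv\sigma_-$ and rescale so that $\sigma=1$, with $B$ rescaled accordingly. Consider two populations whose $z$-score densities are $f$ and a multiple of $f+F$, where $F\ge-f/2$. Under the first published law, the chi-squared divergence of the second is

$$\frac{\operatorname{Var}(F/f)}{\{1+\mathbb E(F/f)\}^2}\le C\int\frac{sF^2}f.$$

If

$$k\int sF^2/f\le C,\tag{1.11}$$

then the divergence between the two $k$-fold products is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) then shows that $R_{k,\eta}$ is at least a constant times the squared difference of the two means. There are two cases.

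*Case 1: $\eta\le\sqrt k$.* After a translation, Lemma 1.4 applies with thresholds $-1$ and $0$ in place of $c'$ and $c$, so that $\ell=\pi/2$. Fix $h\in C_c^\infty(-\infty,-1)$ with $\int h=0$ and $\int xh=1$, and an integer $q>p+1$. Put

$$D=1+\Delta,\qquad T=\tfrac12D\sqrt{\log k},\qquad \tau=1/D.$$

Then $e^{-2T\ell}\le1/\eta$. Equation (1.9) gives $|\nu(x)|\le k^{1/8+o(1)}(1+|x|)^{-q}$, uniformly in $\eta$.

Let $X$ have density proportional to $(1+|x|)^{-q}$. Under $G_0$, let $\theta=c+DX$ with probability $\alpha=\kappa D^{-p}$, and let $\theta=0$ otherwise. Choose $\kappa\le1/2$ so that the $p$th absolute moment is at most $B^p/4$. Let $G_1$ be the normalization of

$$G_0(d\theta)+\frac\gamma D\,\nu\!\left(\frac{\theta-c}D\right)d\theta,\qquad \gamma=\sqrt{\alpha\eta/k}.$$

The added term has density at most $k^{-1/8+o(1)}$ in absolute value relative to $G_0$. Both populations thus belong to $\mathcal P$ for large $k$, and $F\ge-f/2$. Here

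$$F(z)=\frac\gamma DF_T\!\left(\frac{z-c}D\right),\qquad f(z)\ge\frac{\kappa'\alpha}D\left(1+\frac{|z-c|}D\right)^{-q}.$$

By (1.8), the left side of (1.11) is at most $Ck\gamma^2\alpha^{-1}(\eta^{-1}+e^{-2T\ell})\le C$. Since $\int F_T\to0$ and $\int xF_T\to1$, the means differ by $\gamma D(1+o(1))$. Therefore $R_{k,\eta}\ge\kappa(\eta/k)D^{2-p}$.

*Case 2: $\eta>\sqrt k$.* Put $D=2\sqrt{\log k}\asymp1+\Delta$. Let $\alpha=\kappa D^{-p}$ with $\kappa$ small, and $\gamma=\min\{\alpha,\sqrt{\alpha\eta/k}\}$. Use the discrete effect distributions

$$G_0=(1-\alpha)\delta_0+\alpha\delta_{-D},\qquad G_1=\frac{G_0+\gamma\delta_{-D}}{1+\gamma}.$$

Both satisfy (A3). Now $F(z)=\gamma\phi(z+D)$ and $f(z)\ge\alpha\phi(z+D)$, so

$$k\int\frac{sF^2}f\le\frac{k\gamma^2}\alpha\big(\eta^{-1}+e^{-D^2/2}\big)\le2.$$

The means differ by $\gamma(1-\alpha)D/(1+\gamma)$. Hence $R_{k,\eta}\ge\kappa\min\{D^{2-2p},(\eta/k)D^{2-p}\}$, which is the required bound. □

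**Corollary 1.2** (When inverse-probability weighting attains the minimax rate)**.** *Assume one-tailed selection, and let $\eta=\eta_k$ be finite. For $p=2$, $\widehat\mu_\eta$ attains the minimax rate over $\mathcal P$ if and only if $\eta=O(k/\log k)$. For $p>2$, it does so if and only if $\log\eta=O(\sqrt{\log k})$.*

*Proof.* By Theorem 1.3, it suffices to show that the maximum risk of $\widehat\mu_\eta$ has order $\min(\eta/k,1)$. Equation (1.6) and clipping give the upper bound.

For the lower bound, take $\theta\equiv0$ and constant $\sigma$, and argue along subsequences. If $\eta/k\to0$, then $\mathbb EU_1=0$, $\mathbb EU_1^2\asymp\eta$, $\mathbb EU_1^4=O(\eta^3)$, and $\bar U_0\to1$ in probability. Lyapunov's theorem then shows that the risk is at least $\kappa\eta/k$. If instead $\eta/k$ is bounded below, then with probability bounded away from zero all $k$ studies are affirmative. On that event the error is at least $\min(c\sigma,B)$. □

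With only a bound on second moments, the original estimator therefore cannot be improved in rate until the expected number of published nonaffirmative studies, which is of order $k/\eta$, falls below order $\log k$. A bound on any higher moment makes a better rate possible at much smaller $\eta$.

## 2. Computing the estimator

Under one-tailed selection with $\eta>1$, the estimator of Theorem 1.1(iii) needs one numerical integral per study. Set $L=\log\eta/\pi$ and $c'=c-L/(\sqrt{\log k}+1)$. For each $z$-score, put $t=(z-c')/(c-c')$. Studies with $0\le t\le1$ receive weight zero. For the others, evaluating $\Psi$ in (1.3) gives

$$b(z)=1+\frac{S(t)}\pi\int_0^1\frac{\exp\{-L(\arcsin\sqrt x-\sqrt{x(1-x)})\}}{t-x}\,dx,$$

where

$$S(t)=\begin{cases}-\sin\big\{L\big(\sqrt{t(t-1)}-\operatorname{arsinh}\sqrt{-t}\big)\big\},&t<0,\\[1mm] \sqrt\eta\,\sin\big\{L\big(\sqrt{t(t-1)}+\operatorname{arsinh}\sqrt{t-1}\big)\big\},&t>1.\end{cases}$$

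One multiplies each of Mathur and VanderWeele's weights by $b(Z_i)$, then computes the weighted mean and the sandwich standard error of Theorem 1.1.

The resulting weights can be negative. The gain relies on normal sampling errors and a correctly specified step function. We have not studied clustered estimates or small-sample coverage.
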